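# Deterministic Distributed Maximum Link Scheduling under SINR Constraints, with and without Carrier Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum link scheduling problem asks for a largest subset of a link set $L$ that can transmit simultaneously. For uniform power in the planar SINR model, Pei and Vullikanti gave distributed constant-factor approximations whose running time is the link diversity $g(L)$ times a polylogarithmic factor. Their algorithms use both randomization and carrier sensing. We determine, up to polylogarithmic factors, what each of these resources contributes.

We assume synchronized half-duplex radios with one power level, and links with distinct endpoints and unique identifiers in $\{1,\dots,n\}$. Without carrier sensing, we give a *deterministic* constant-factor approximation that takes $O(g(L)\log^7 n\log^* n)$ slots. We prove that without sensing $\Omega(g(L))$ slots are necessary, even for randomized algorithms, on instances with $\Theta(g(L))$ links. With sensing, we give a deterministic constant-factor approximation whose time is polynomial in $\log n+\log g(L)$. The main subroutine of the first algorithm computes a ruling deterministically in polylogarithmic time, using no sensing, coordinates or power control.

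## I. Introduction

In the *Maximum Link Scheduling* problem (MaxLSP) we are given a set $L$ of $m$ wireless links, and we seek a largest subset that can be active in the same slot. In the SINR model, a transmission succeeds if its signal is strong enough relative to the noise plus the sum of all other signals. We consider the uniform-power version, MaxLSP$^{\rm U}$. A distributed algorithm must solve it by communicating over the same channel, and both endpoints of each link must learn whether the link was chosen.

Pei and Vullikanti [1] obtained a constant-factor approximation in $O(g(L)\log^c m)$ slots with $c\le3$, where $g(L)$ is the number of length classes. They studied how $c$ depends on full duplex and on adaptive power. All their variants rely on two further resources: random bits, and the ability to compare the received power with a threshold. This paper asks whether these two resources are needed, and whether the factor $g(L)$ is inherent.

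### A. Contributions

Our results hold in the model of Section III. It has path-loss exponent $\alpha>2$, threshold $\beta>1$, a constant noise margin, one power level and no coordinates. Unlike [1], we use decoded messages, we assume that links have distinct endpoints, and we assume that both endpoints know a unique link identifier in $\{1,\dots,n\}$.

1. *Neither resource is needed for the bound of [1], up to polylogarithmic factors.* A deterministic algorithm without sensing gives a constant-factor approximation in $O(g(L)\log^7n\log^*n)$ slots (Theorem VI.1).

2. *Without sensing, the factor $g(L)$ is necessary.* On a family of instances with $\Theta(g(L))$ links, every constant-factor approximation needs $\Omega(g(L))$ slots. This holds even with randomization, full duplex and free acknowledgements (Theorem VI.5).

3. *With sensing, the dependence on $g(L)$ drops exponentially, with no randomization.* A deterministic algorithm gives a constant-factor approximation in $O(\log^6Q\log^*Q)$ slots, where $Q=\Theta(n+g(L))$ (Theorem VII.1).

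4. *Deterministic rulings without sensing.* We compute a ruling of one length class in $O(\log^7n\log^*n)$ slots (Theorem V.1). The method also solves the clustering problem of Jurdziński et al. [11], with simultaneous start, in the same time (Corollary V.7). The time of their algorithm is linear in the density of the network.

For $n\ge g(L)$, the worst-case time of a constant-factor approximation is therefore as follows.

| | Deterministic | Randomized |
|---|---|---|
| No sensing | $g(L)$, up to $\mathrm{polylog}(n)$ | $g(L)$, up to $\mathrm{polylog}(n)$ |
| Sensing | at most $\mathrm{polylog}(n)$ | at most $\mathrm{polylog}(n)$ |

Our logarithmic exponents are larger than those of [1], and we have not optimized them.

### B. Key Challenges and Comparisons between Models

*Deterministic versus randomized.* A randomized algorithm thins a crowd by letting each node transmit with a tiny probability. A short fixed schedule cannot imitate this, so a crowd can jam sparse regions far away. Without sensing, a jammed node cannot tell whether it is inside the crowd, and a decoded message does not reveal how far it travelled.

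We use a dichotomy. A sender either reaches its own receiver, or suffers so much interference that only nearby nodes can decode it often. We combine this with a peeling process that reduces an arbitrary point set to one with only $O(\log^2n)$ relevant distance scales.

*Sensing versus no sensing.* With sensing, links of all lengths can measure interference in a single slot. Without it, a link needs a reference signal at its own scale, and the reference signals of short links drown those of long links. The lower bound formalizes this.

Even with sensing, the greedy order can contain a long chain of dependent classes. We show that, along such a chain, the number of accepted links can be made to grow geometrically.

### C. Organization

Sections II and III cover earlier work and the model. Section IV collects the common tools, and Section V constructs rulings. Sections VI and VII treat scheduling without and with sensing. The longer proofs are in the appendices.

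## II. Related Work

Centralized constant-factor approximations for MaxLSP are known for uniform power [2], [15], for other oblivious power assignments [3], and with power control [4].

In the distributed setting, Dinitz [5] and Ásgeirsson and Mitra [6] use no-regret learning. The latter obtain a constant fraction of the optimum on average over $O((m/|OPT|)^2\log m)$ slots, using randomization and free acknowledgements. The work closest to ours is [1], which introduced rulings as a tool for this problem. The related problem of scheduling all links has a randomized distributed $O(\log m)$-approximation [7].

Constant-density dominating sets can be computed with randomization and sensing [8]. Halldórsson and Tonoyan [9] remove the sensing by inferring distances from failed receptions. They show that, for randomized algorithms, sensing adds little power for broadcast, coloring and several other problems. Our results show that MaxLSP behaves differently. Deterministic constructions have used coordinates [12], or time linear in the density [11].

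We borrow several ideas:

- Graphs of frequently decoded pairs, and the use of repeated maximal independent sets to double the minimum distance, come from the randomized algorithm of Daum et al. [10].
- Locally closest pairs, selectors and layered sparsification appear in [11].
- Lemma IV.2 is essentially Lemmas 8 and 11 of [6].
- Two passes in opposite orders are used for signal strengthening in [15].
- Elimination by the bits of a label goes back to [14].

## III. Preliminaries and Definitions

**Links.** A link $l$ has a sender $x(l)$, a receiver $r(l)$ and a length $d(l)$. The $2m$ endpoints are distinct points of the Euclidean plane. For a link set $L'$, let $X(L')$ be its senders and $V(L')$ all its endpoints.

Let $d_{min}$ and $d_{max}$ be known bounds on the lengths, and let $g(L)=1+\lfloor\log(d_{max}/d_{min})\rfloor$. Logarithms are to base 2. Class $L_i$ consists of the links with $\lambda_i\le d(l)<2\lambda_i$, where $\lambda_i=2^{i-1}d_{min}$. For $l\in L_i$ we also write $\lambda_l=\lambda_i$.

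**Wireless Interference.** We normalize the power to 1. Fix $\alpha>2$, $\beta>1$ and the noise $N\ge0$. When the nodes of $W$ transmit, a listener $v$ *decodes* $u\in W$ if and only if
$$d(u,v)^{-\alpha}\ge\beta\Big(N+\sum_{w\in W\setminus\{u\}}d(w,v)^{-\alpha}\Big).$$
As in [1], there is a constant $\phi>0$ such that every link has length at most $\hat d=((1+\phi)\beta N)^{-1/\alpha}$. Put $\eta=\frac{\phi}{\beta(1+\phi)}<1$. Then $v$ decodes $u$ whenever
$$d(u,v)\le\hat d\quad\text{and}\quad\sum_{w\in W\setminus\{u\}}\Big(\frac{d(u,v)}{d(w,v)}\Big)^\alpha\le\eta.\tag{1}$$

The *affectance* of a node $w$ on a link $l$ is
$$A(w,l)=c_l\Big(\frac{d(l)}{d(w,r(l))}\Big)^\alpha,\qquad c_l=\frac{\beta}{1-\beta Nd(l)^\alpha}\in[1,1/\eta].$$
It extends additively to sets. A link succeeds exactly when the other transmitters have total affectance at most 1 on it. A link set is *independent* if all its links succeed when exactly its senders transmit. We write $OPT(L)$ for a largest independent subset of $L$.

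**Distributed Computing Models.** Time is slotted, and all nodes start together. Each link has a unique identifier in $\{1,\dots,n\}$, where $n\ge2$. Both endpoints know this identifier and the class of the link, so nodes have unique identifiers in $\{1,\dots,2n\}$. All nodes know $n,d_{min},d_{max},\alpha,\beta,\phi$ and $N$. They know no positions.

In each slot a node either listens or transmits a message of $O(\log n+\log g(L))$ bits.

- In the *plain model*, a listener learns only the message it decodes, if any.
- In the *sensing model*, it also learns whether the total received power, including noise, reaches a threshold of its choice.

Constants, including those hidden in $O(\cdot)$, depend only on $\alpha,\beta,\phi$.

**Cover and Ruling.** A point set is *$\omega$-separated* if its pairwise distances are at least $\omega$. An *$(\omega_1,\omega_2)$-ruling* of $W$ is an $\omega_1$-separated subset that has a point within distance $\omega_2$ of each point of $W$.

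## IV. Distributed Algorithms: Overview

Both algorithms build a set of links that causes substantial interference near every input link. This section explains why that suffices, and how nodes communicate deterministically. The proofs are in Appendix A.

### A. Load

The *load* of a point set $X$ at a point $v$ and scale $\rho$ is
$$\Lambda(X,v,\rho)=\sum_{w\in X}\Big(\frac{\rho}{\max\{\rho,d(w,v)\}}\Big)^\alpha.$$
Each term is $(\rho/d(w,v))^\alpha$ truncated at 1. In particular, if the load is less than 1, then no term is truncated and $v\notin X$. We call $X$ *sparse at scale $\rho$* if $\Lambda(X,v,\rho)=O(1)$ for every $v$.

**Lemma IV.1 (Load).**

(a) *The load is nondecreasing in $\rho$, and $\Lambda(X,v,t\rho)\le t^\alpha\Lambda(X,v,\rho)$ for $t\ge1$.*

(b) *If $v$ and the points of $X$ are moved so that each $d(w,v)$ changes by at most $t\rho$, then the load changes by a factor of at most $(1+t)^\alpha$.*

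(c) *There is a constant $C_0\ge1$ with the following property. If each $u\in X$ has at most $k$ points of $X$, itself included, at distance less than $\rho$, then $\Lambda(X,v,\rho)\le C_0k$ for every $v$.*

**Lemma IV.2 (Covering).** *Let $L'$ be independent, and let $W$ be a point set with $\Lambda(W,x(l),d(l))\ge c>0$ for every $l\in L'$. Then $|L'|=O(|W|/c)$.*

### B. Deterministic Communication

For a constant $p\le1/64$, a *$p$-selector* is a list $h_1,\dots,h_\sigma$ of functions $\{1,\dots,2n\}\to\{0,1\}$ such that, for a uniformly random index $j$ and all $u\ne w$,
$$|\Pr[h_j(u)=1]-p|\le p^4,\qquad|\Pr[h_j(u)=h_j(w)=1]-p^2|\le p^4.$$
Hoeffding's inequality and a union bound show that one exists with $\sigma=O(\log n)$. All nodes use the lexicographically first such list. We apply selectors to nodes or to links through their identifiers.

**Lemma IV.3 (Sampling).** *Let weights $a_w\in[0,1]$ have sum $a$, and let $Z_j=\sum_wa_wh_j(w)$.*

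(a) *If $a_u=0$, then at least a $p/4$ fraction of the indices satisfy both $h_j(u)=1$ and $Z_j\le4pa$.*

(b) *If $a>64/p^2$, then less than a $p/4$ fraction of the indices satisfy $Z_j\le1$.*

A node set $X$ *runs the $p$-schedule* as follows. In slot $j$, the nodes $u\in X$ with $h_j(u)=1$ transmit, and all other nodes listen. We say that $v$ *hears* $u$ if it decodes $u$ in at least $p\sigma/4$ slots. A node decodes at most one message per slot, so it hears at most $4/p$ nodes.

**Lemma IV.4 (Hearing).** *Let $X$ run the $p$-schedule. Let $u\in X$, $v\ne u$ and $\rho=d(u,v)$.*

(a) *If $\rho\le\hat d$ and $\Lambda(X,v,\rho)\le\eta/(4p)$, then $v$ hears $u$.*

(b) *If $v$ hears $u$, then $\Lambda(X,u,\rho)\le2^\alpha\cdot65/p^2$.*

We use two consequences throughout.

First, suppose that $F\subseteq L_i$ has sparse senders at scale $\lambda_i$. By Lemma IV.1(b), its receivers are sparse too. By Lemma IV.4(a) with a small constant $p$, all links of $F$ can exchange a message in each direction in $O(\log n)$ slots.

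Second, fix
$$\kappa=2^\alpha C_0+2,\qquad p_1=\min\{1/64,\ \eta/(4\kappa)\}.$$
The *hearing graph* $H(X)$ joins two nodes of $X$ if they hear each other when $X$ runs the $p_1$-schedule. Its degree is at most $4/p_1$. Repeating the schedule repeats all receptions. The nodes can therefore learn their incident edges and simulate a round of communication on $H(X)$ in $O(\log n)$ slots.

In a graph of constant degree with identifiers at most $2n$, a maximal independent set (MIS) can be computed deterministically in $O(\log^*n)$ rounds with $O(\log n)$-bit messages [13]. So an MIS of $H(X)$, or of a locally known subgraph, costs $O(\log n\log^*n)$ slots.

## V. Distributed Algorithm: $(\omega_1,\omega_2)$-Ruling

Fix a class $L_i$ and write $\lambda=\lambda_i$. All other classes stay silent. Let
$$\gamma_1=\tfrac12(\eta/2)^{1/\alpha},\qquad\gamma_2=1+\frac2{\beta^{1/\alpha}-1}.$$

**Theorem V.1 (Ruling).** *In the plain model, Algorithm 1 deterministically computes $D\subseteq L_i$ such that $X(D)$ is a $(\gamma_1\lambda,\gamma_2\lambda)$-ruling of $X(L_i)$. It takes $O(\log^7n\log^*n)$ slots, and both endpoints of each link learn whether it is in $D$.*

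The algorithm uses two primitives, each taking $O(\log n)$ slots.

**Handshake.** Put $\kappa'=2^\alpha\cdot65/p_1^2$ and $p_2=\eta/(4^{\alpha+1}\kappa')$. A set $X\subseteq X(L_i)$ runs the $p_2$-schedule. A link, and its sender, are *confirmed* if the receiver hears its own sender. The confirmed senders are sparse by the next lemma, so their receivers can notify them.

**Lemma V.2 (Handshake).**

(a) *The confirmed senders are sparse at scale $\lambda$.*

(b) *Every $u\in X$ with $\Lambda(X,u,\lambda)\le\kappa'$ is confirmed.*

(c) *If $v$ hears an unconfirmed $u\in X$ when $X$ runs the $p_1$-schedule, then $d(u,v)<\lambda$.*

**Announcement.** Let $F$ be a subset of the links confirmed in one handshake. Take a $p$-selector for a sufficiently small constant $p$. In slot $j$, *both* endpoints of each $l\in F$ with $h_j(l)=1$ transmit. The receiver sends a dummy message, which limits the range of its own sender. Hearing a sender is defined as before.

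**Lemma V.3 (Announcement).** *Let $l\in F$ and let $v\ne x(l)$ be a sender. If $v$ hears $x(l)$, then $d(v,x(l))\le\gamma_2\lambda$. If $d(v,x(l))\le\gamma_1\lambda$, then $v$ hears $x(l)$.*

An MIS of a hearing graph contains a constant fraction of its nodes. Fix $T=O(\log n)$ such that removing an MIS $T$ times empties any set of at most $n$ nodes. Put
$$\delta=\gamma_1\lambda(11n^2)^{-T},\qquad T'=\lceil\log(\lambda/\delta)\rceil+1,\qquad J=T+T'=O(\log^2n).$$

**Algorithm 1: Ruling of one class.** Initially $D=\emptyset$ and all senders are *uncovered*. Repeat the following *epoch* $CJ^2$ times, for a sufficiently large constant $C$.

1. *Peeling.* Let $X_0$ be the uncovered senders. In stage $t=0,\dots,T-1$:
   - Run a handshake on $X_t$, and let the confirmed links announce.
   - Let $X_t$ run the $p_1$-schedule. Each message says whether its transmitter was confirmed in this stage.
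   - Compute an MIS $I_t$ of $H(X_t)$, and put $X_{t+1}=X_t\setminus I_t$. The nodes of $I_t$ have *level* $t$.

2. *Roots.* A node $v\in X_0$ is a *root* unless one of the following happened:
   - (i) In some stage, $v$ was confirmed or heard an announcement.
   - (ii) In the $p_1$-schedule of some stage $t$ greater than its level, $v$ heard a node that was not confirmed in that stage.

3. *Doubling.* Let $Y_0$ be the roots. In stage $j=0,\dots,T'-1$, run a handshake on $Y_j$. Let $Y_{j+1}$ be an MIS of the subgraph of $H(Y_j)$ induced by the nodes not confirmed in this stage.

4. *Selection.* Process in turn the $J$ link sets confirmed in this epoch. For each one, let $F$ be its links whose senders are still uncovered.
   - Let $F$ announce, and join two of its senders if they hear each other.
   - Compute an MIS of this constant-degree graph by repeating the announcement. Add the corresponding links to $D$, and mark all of $X(F)$ as covered.
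   - Let the newly added links announce. Every sender that hears one of them becomes covered.

In Step 4, senders tell their receivers about each change of status. This is possible because each confirmed set is sparse.

Theorem V.1 follows from the next three lemmas. Lemma V.5 is the central one. However close together the input nodes are, the roots are separated by $\lambda/n^{O(\log n)}$, so $O(\log^2n)$ doublings suffice. The proofs are in Appendix B.

**Lemma V.4 (Close Pair).** *Let $|X|\le n$. If two nodes of $X$ lie within $\rho\le\lambda/2$ of a point $v$, then $H(X)$ has an edge with both ends within $11n\rho$ of $v$.*

**Lemma V.5 (Quality of the Roots).** *The roots of an epoch are $\delta$-separated.*

**Lemma V.6 (Progress).** *Each node of $X_0$ is within $(J+\gamma_2)\lambda$ of a sender confirmed in the same epoch.*

When the target radius is the transmission range itself, no receivers are needed.

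**Corollary V.7 (Clustering).** *Let $N>0$, let $d_0=(\beta N)^{-1/\alpha}$ be the transmission range, and fix $\varepsilon\in(0,1)$. Any set of nodes with unique identifiers in $\{1,\dots,n\}$ that start together can deterministically compute a $((1-\varepsilon)d_0,d_0)$-ruling in the plain model in $O_\varepsilon(\log^7n\log^*n)$ slots. Each node learns the identifier of a ruling node within distance $d_0$.*

## VI. Distributed Implementation without Carrier Sensing

### A. The Algorithm

**Theorem VI.1 (Performance).** *In the plain model, Algorithm 2 deterministically computes an independent set of size $\Omega(|OPT(L)|)$ in $O(g(L)\log^7n\log^*n)$ slots.*

The greedy algorithm of [1] admits a link only when its affectance is well below 1. Decoding reveals only whether the affectance is at most 1. We create a margin by letting receivers add interference during the test. The margin is small, so a backward pass is needed to restore independence.

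Let $h$ be a $p$-selector for a sufficiently small constant $p$, and let $h'$ be a $(1/64)$-selector.

**Algorithm 2: Scheduling in the plain model.**

1. *Rulings.* For each class $L_i$ in turn, compute $D_i$ by Algorithm 1.

2. *Forward pass.* Put $S=\emptyset$. For $i=1,\dots,g(L)$ and for each index $j$ of $h$:
   - Let $B=\{l\in D_i\setminus S:h_j(l)=1\}$.
   - Use one slot for each index $j'$ of $h'$. In that slot, the receivers of the links $l\in B$ with $h'_{j'}(l)=1$ listen, and all other nodes of $V(S\cup B)$ transmit.
   - A link of $B$ *passes* if its receiver decodes its sender every time it listens. Add the passing links to $S$ as one group.

3. *Backward pass.* Let $S_1,\dots,S_q$ be the groups in order of creation, and put $S^*=\emptyset$. For $t=q,\dots,1$, let the senders of $S_1\cup\dots\cup S_t\cup S^*$ transmit, and add the successful links of $S_t$ to $S^*$. Output $S^*$.

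After each test, the receivers report the result to their senders in $O(\log n)$ slots. Steps 2 and 3 therefore take $O(g(L)\log^2n)$ slots. Theorem VI.1 follows from Theorem V.1 and the lemmas below, which are proved in Appendix C.

**Lemma VI.2 (Margin).** *Let $\psi=3^{-\alpha-1}$. For $l\in S_t$, the other senders of $S_1\cup\dots\cup S_t$ have total affectance at most $1-\psi$ on $l$.*

**Lemma VI.3 (Approximation Ratio).** $|OPT(L)|=O(|S|)$.

**Lemma VI.4 (Correctness).** *The set $S^*$ is independent, and $|S|=O(|S^*|)$.*

### B. A Lower Bound

Define the *value* of an output set as the number of its links that succeed when all its senders transmit. For an independent set, the value is its size.

**Theorem VI.5 (Lower Bound).** *Let $C\ge1$ and $m\ge3C$. There is a family of instances with $m$ links, $n=m$, and $m\le g(L)=O(m\log2C)$ with the following property. If a randomized algorithm in the plain model uses $T$ slots and has expected value at least $|OPT(L)|/C$ on every instance of the family, then*
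$$T+1\ge\frac{m}{24C^2}.$$
*This holds even if nodes are full duplex, have shared random bits, and share all their observations for free.*

For constant $C$ the bound is $\Omega(g(L))$. The proof, in Appendix C, hides a few useful links among $m$ scales and shows that each slot can inspect only $O(C)$ scales.

## VII. Distributed Implementation with Carrier Sensing

Let $Q$ be the least power of two that is at least $n$, $g(L)$ and a sufficiently large constant.

**Theorem VII.1 (Performance).** *In the sensing model, a deterministic algorithm computes an independent set of size $\Omega(|OPT(L)|)$ in $O(\log^6Q\log^*Q)$ slots.*

Only senders transmit in this section, and we identify each link with its sender. Define
$$I(W,l)=\sum_{w\in W\setminus\{l\}}\big(\lambda_l/d(w,l)\big)^\alpha.$$
If $W$ transmits, every $l\notin W$ can compare $I(W,l)$ with a threshold of its choice. For such $l$,
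$$\min\{1,I(W,l)\}\le\Lambda(W,l,\lambda_l)\le I(W,l).$$

Put $\tau_0=\eta/4^\alpha$. If $I(S,l)\le\tau_0$ for all $l\in S$, then $S$ is independent. Indeed, every other sender is at least $4\lambda_l\ge2d(l)$ from $x(l)$. Its distance to $r(l)$ is then at least half its distance to $x(l)$, and (1) follows.

Put $b=\log Q$ and $s=5b$. Divide the classes into *windows* of $s$ consecutive classes, numbered from 0. The *position* of a class is its rank $1,\dots,s$ in its window. We treat the even and the odd windows in two separate runs. Until the postprocessing, only links of one parity take part, so scales in different windows differ by a factor of at least $Q^5$. The proofs for this section are in Appendix D.

### A. Preprocessing: Removing Very Close Links

A *knockout* with $b$-bit labels and threshold $\theta$ processes the bits from the most significant one. For each bit, the remaining links with value 0 transmit. Those with value 1 listen, and withdraw if they sense $I\ge\theta$.

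First run a knockout with window numbers as labels and $\theta=Q^{3\alpha}$. Then, for each position separately, run a knockout with identifiers minus one as labels and $\theta=Q^{4\alpha}$.

**Lemma VII.2 (Preprocessing).**

(a) *Survivors $l,l'$ in different windows are more than $Q^{-3}\max\{\lambda_l,\lambda_{l'}\}$ apart.*

(b) *The survivors in class $i$ are $Q^{-4}\lambda_i$-separated.*

(c) *Every participating link $l$ is within $\lambda_l$ of a survivor of the same or a lower class.*

### B. Selecting Links in All Windows at Once

Put
$$\tau=\frac{\tau_0}{2(1+2C_0)(1+2^{\alpha+1})},\qquad\tau'=2^{-\alpha-1}\tau.$$
Then $\tau\le2^{-\alpha}$ and $\tau'\le\tau/8$. Let $h$ be a $p$-selector for a sufficiently small constant $p$.

**Algorithm 3: Scheduling one parity.** Initially the set $U$ of *undecided* links consists of the survivors, and the set $S$ of *accepted* links is empty. Repeat the following iteration $Cb^3$ times, for a sufficiently large constant $C$.

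1. *Choose representatives.* For each position in turn, let $Y$ be the links of $U$ at that position. For $\rho=Q^{-4},2Q^{-4},4Q^{-4},\dots,1/8$:
   - Let $Y$ run the $p_1$-schedule. A link $l$ counts a decoded message only if it comes from its own class and the sensed power is at least $(2\rho\lambda_l)^{-\alpha}$.
   - Replace $Y$ by an MIS of the hearing graph defined by the counted messages.

   Let $R$ be the union of the final sets $Y$.

2. *Accept.* Start with an empty set $Z$ of *pending* representatives. For each position $1,\dots,s$ in order, the representatives at that position do the following.
   - A representative $l$ is *safe* if it passes two tests. First, $I(Z,l)<\tau$. Second, for each of the $b$ bits, $I(R',l)<\tau/b$, where $R'$ consists of the members of $R$ whose window number differs from that of $l$ in this bit. These tests take $2b+1$ slots.
   - For each index $j$ of $h$, let the *batch* $B$ be the safe, unaccepted representatives with $h_j(l)=1$. For each identifier bit and each value $e\in\{0,1\}$, let $S$ and the members of $B$ with value $e$ transmit, while the rest of $B$ listens. Add to $S$ the members of $B$ that always sensed $I<\tau$.
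   - Add to $Z$ each unaccepted representative $l$ at this position with $I(S,l)<\tau/2$.

3. *Discard.* Remove from $U$ all accepted links and all links with $I(S,l)\ge\tau'$.

**Lemma VII.3 (Representatives).** *Every $l\in U$ is within $\lambda_l$ of a representative of its own class. If that representative does not become pending, then $l$ leaves $U$ in this iteration.*

**Lemma VII.4 (Correctness).** *At the end, $I(S,l)\le\tau_0/2$ for every $l\in S$.*

**Lemma VII.5 (Completion).** *At the end, $U=\emptyset$.*

### C. Postprocessing: Combining the Two Parities

Let $S^0$ and $S^1$ be the results of the two runs. In two slots, compute
$$\tilde S^1=\{l\in S^1:I(S^0,l)<\tau_0/2\},\qquad\tilde S^0=\{l\in S^0:I(\tilde S^1,l)<\tau_0/2\}.$$
Output $\tilde S^0\cup\tilde S^1$.

*Proof of Theorem VII.1.* By Lemma VII.4, each output link senses $I\le\tau_0$ from the output, so the output is independent. In one more slot its senders transmit, which tells every receiver its status.

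Consider the run for parity $e$. By Lemma VII.5, every survivor $l'$ has $\Lambda(S^e,l',\lambda_{l'})\ge\tau'$. By Lemmas VII.2(c) and IV.1, every link $l$ of that parity has $\Lambda(S^e,l,d(l))\ge2^{-\alpha}\tau'$. Lemma IV.2 gives $|OPT(L)|=O(|S^0|+|S^1|)$.

The sets $S^0$ and $S^1$ are independent. Lemma IV.2 therefore also gives $|S^0\setminus\tilde S^0|=O(|\tilde S^1|)$ and $|S^1\setminus\tilde S^1|=O(|S^0|)$. Hence $|S^0|+|S^1|=O(|\tilde S^0|+|\tilde S^1|)$.

Preprocessing takes $O(b^2)$ slots. In one iteration, Step 1 takes $O(sb\log n\log^*n)$ slots and Step 2 takes $O(sb\log n)$. There are $O(b^3)$ iterations, which gives the time bound. ∎

## VIII. Conclusion

For constant-factor uniform-power link scheduling in the plane with $n\ge g(L)$, randomization changes the worst-case time by at most a polylogarithmic factor. Carrier sensing changes it by a factor of $g(L)$, up to polylogarithmic terms.

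We do not know the best logarithmic exponents, or whether a deterministic sensing algorithm must depend on $\log g(L)$. Our lower bound assumes a single power level, and it leaves open whether adaptive power can replace sensing.

## Appendix A: Appendix to Section IV

### Proof of Lemma IV.1

Part (a) holds term by term. For (b), if $|d-d'|\le t\rho$, then $\max\{\rho,d'\}\le(1+t)\max\{\rho,d\}$.

For (c), tile the plane with squares of side $\rho/2$. Each square contains at most $k$ points of $X$. There are $O(j+1)$ squares whose distance from $v$ lies in $[j\rho,(j+1)\rho)$. The load is therefore $O\big(k(1+\sum_{j\ge1}j^{1-\alpha})\big)=O(k)$, since $\alpha>2$. ∎

### Proof of Lemma IV.2

Write $f(w,l)=\Lambda(\{w\},x(l),d(l))$. Since $d(w,r(l))\le2\max\{d(l),d(w,x(l))\}$, we have $f(w,l)\le2^\alpha A(w,l)$. Independence gives
$$\sum_{l'\in L'}f(x(l'),l)\le1+2^\alpha=:C_1\qquad\text{for each }l\in L'.$$
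By averaging, the set $L''$ of links $l'\in L'$ with $\sum_{l\in L'}f(x(l'),l)\le2C_1$ has size at least $|L'|/2$.

Fix $w\in W$, and let $l'\in L''$ have the sender nearest to $w$. For $l\in L''$ we have $d(x(l'),x(l))\le2d(w,x(l))$, so $f(w,l)\le2^\alpha f(x(l'),l)$. Thus $\sum_{l\in L''}f(w,l)\le2^{\alpha+1}C_1$. Summing over $w$ gives $c|L''|\le2^{\alpha+1}C_1|W|$. ∎

### Proof of Lemma IV.3

(a) We have $\Pr[h_j(u)=1]\ge p/2$, and $\Pr[h_j(w)=1\mid h_j(u)=1]\le2p$ for $w\ne u$. Given $h_j(u)=1$, the mean of $Z_j$ is at most $2pa$. Markov's inequality gives the claim.

(b) Each $h_j(w)$ has variance at most $2p$, and each covariance is at most $2p^4$. So $\mathrm{Var}(Z_j)\le2pa+2p^4a^2$. Also $\mathbb E[Z_j]-1\ge pa/2$. Chebyshev's inequality gives
$$\Pr[Z_j\le1]\le\frac8{pa}+8p^2<\frac p4.\qquad∎$$

### Proof of Lemma IV.4

Give each $w\in X\setminus\{u\}$ the weight $a_w=\Lambda(\{w\},v,\rho)$, and give all other nodes weight 0.

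(a) By Lemma IV.3(a), in at least a $p/4$ fraction of the slots $u$ transmits and $Z_j\le\eta<1$. In these slots $v$ listens and no term is truncated, so (1) applies.

(b) Whenever $v$ decodes $u$, we have $Z_j\le1$. Lemma IV.3(b) gives $\Lambda(X,v,\rho)\le1+64/p^2\le65/p^2$. Moving $v$ to $u$ costs a factor of at most $2^\alpha$. ∎

## Appendix B: Appendix to Section V

### Proof of Lemma V.2

(a) If $l$ is confirmed, Lemma IV.4(b) gives $\Lambda(X,x(l),\lambda)\le\Lambda(X,x(l),d(l))=O(1)$. So only $O(1)$ nodes of $X$ are within $\lambda$ of $x(l)$, and Lemma IV.1(c) applies.

(b) If $u=x(l)$ has $\Lambda(X,u,\lambda)\le\kappa'$, then $\Lambda(X,r(l),d(l))\le4^\alpha\kappa'=\eta/(4p_2)$. Apply Lemma IV.4(a).

(c) If $d(u,v)\ge\lambda$, then Lemma IV.4(b) gives $\Lambda(X,u,\lambda)\le\Lambda(X,u,d(u,v))\le\kappa'$. By (b), $u$ would be confirmed. ∎

### Proof of Lemma V.3

Let $\rho=d(v,x(l))$. The receiver $r(l)$ transmits whenever $x(l)$ does. Decoding $x(l)$ therefore requires $\beta^{1/\alpha}\rho\le d(v,r(l))\le\rho+2\lambda$, which gives $\rho\le\gamma_2\lambda$.

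Now let $\rho\le\gamma_1\lambda$. Then $d(v,r(l))\ge\lambda/2$, so $r(l)$ contributes at most $(2\gamma_1)^\alpha=\eta/2$ to the sum in (1).

Give each other link $l'\in F$ the weight $\frac12\Lambda(V(\{l'\}),v,\rho)$. The total weight is $O(1)$ by sparsity. For small $p$, Lemma IV.3(a) gives a $p/4$ fraction of the slots in which $l$ transmits and the other transmitting links have load at most $\eta/2$. In these slots $v$ listens and (1) holds. ∎

### Proof of Lemma V.4

Start with the given pair $u_0,u_0'$, at distance $\delta_0\le2\rho$. Suppose we have a pair $u_j,u_j'$ at distance $\delta_j$. If the disk of radius $2n\delta_j$ around $u_j$ contains two nodes of $X$ at distance less than $\delta_j/2$, take them as the next pair. Since $X$ is finite, the process stops at a pair $u,u'$ at some distance $\delta_*\le\lambda$. Both nodes are within $\rho+4n\delta_0+\delta_0\le11n\rho$ of $v$.

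The nodes within $2n\delta_*$ of $u$ are $\delta_*/2$-separated. Their load at scale $\delta_*$ is therefore at most $2^\alpha C_0$ at every point. Each remaining node is at least $n\delta_*$ from both $u$ and $u'$, so together they add at most $n^{1-\alpha}\le1$. The load at both $u$ and $u'$ is at most $\kappa$, and they hear each other by Lemma IV.4(a). ∎

### Proof of Lemma V.5

Suppose that roots $v,v'$ are at distance less than $\delta$. Let $t_0$ be the level of $v$, and assume that the level of $v'$ is at least $t_0$. Put $\rho_t=(11n^2)^{t-t_0}\delta$, so that $\rho_t\le\gamma_1\lambda\le\lambda/2$ for $t\le T$.

We show by induction that $X_t$ has two nodes within $\rho_t$ of $v$, for all $t_0\le t\le T$. This contradicts $X_T=\emptyset$.

For $t=t_0$, take $v$ and $v'$. Assume the statement for some $t<T$. By Lemma V.4, $H(X_t)$ has an edge with both ends within $11n\rho_t$ of $v$. Since $I_t$ is independent in this graph, one end $u$ belongs to $X_{t+1}$. In particular $X_{t+1}\ne\emptyset$, so stage $t+1$ takes place. Also $u\ne v$, since $v\notin X_{t+1}$.

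Let $\rho=d(u,v)\le11n\rho_t\le\gamma_1\lambda$. If $u$ were confirmed in stage $t+1$, then $v$ would hear its announcement, which is impossible for a root. So $u$ is unconfirmed, and by rule (ii) $v$ does not hear $u$ in that stage.

Lemma IV.4(a) now gives $\Lambda(X_{t+1},v,\rho)>\kappa>2$. The node $u$ contributes 1, and the nodes farther than $n\rho$ contribute at most 1 in total. Hence a second node of $X_{t+1}$ lies within $n\rho\le\rho_{t+1}$ of $v$. ∎

### Proof of Lemma V.6

By Lemma V.2(c), a node that satisfies rule (ii) is within $\lambda$ of a node of higher level. After fewer than $T$ such steps we reach either a root or a node that satisfies rule (i). A node of the second kind is within $\gamma_2\lambda$ of a confirmed sender.

It remains to consider the roots. We claim that $Y_j$ is $\min\{2^j\delta,\lambda\}$-separated. Lemma V.5 gives this for $j=0$. If $Y_j$ is $\rho$-separated, its load at scale $2\rho$ is at most $2^\alpha C_0\le\kappa$ everywhere. Any two of its nodes at distance less than $\min\{2\rho,\lambda\}$ are then adjacent in $H(Y_j)$. They cannot both belong to $Y_{j+1}$, which proves the claim.

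In the last stage the set is $\lambda$-separated, so its load at scale $\lambda$ is at most $C_0\le\kappa'$. All its nodes are confirmed. In each earlier stage, an unconfirmed node is within $\lambda$ of $Y_{j+1}$, by maximality and Lemma V.2(c). So every root is within $T'\lambda$ of a confirmed sender. ∎

### Proof of Theorem V.1

By Lemma V.3, two senders within $\gamma_1\lambda$ of each other cannot join $D$ at the same time. Once one of them joins, the other is covered and never joins. So $X(D)$ is $\gamma_1\lambda$-separated. By the same lemma, a sender that becomes covered is within $\gamma_2\lambda$ of a sender added at that time.

Every sender confirmed in an epoch is uncovered at its start and covered by its end. Suppose that $v$ is uncovered at the start of an epoch. By Lemma V.6, the epoch adds to $D$ a sender within $(J+2\gamma_2)\lambda$ of $v$. A disk of this radius contains only $O(J^2)$ points of a $\gamma_1\lambda$-separated set. So all senders are covered after $CJ^2$ epochs.

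Each epoch takes $O(J\log n\log^*n)$ slots, and $J=O(\log^2n)$. ∎

### Proof of Corollary V.7

Put $\lambda=(1-\varepsilon)d_0$, and choose $\phi$ so that $\hat d=\lambda$. Run Steps 1–3 of Algorithm 1 without handshakes or announcements, so that no node is ever confirmed. Lemmas V.4 and V.5 hold with the same proofs.

Every decoded message travels at most $d_0$, and this fact replaces Lemma V.2(c). The proof of Lemma V.6 shows that the final set $Y$ of Step 3 is $\lambda$-separated. It also shows that $Y$ has a node within $Jd_0$ of each uncovered node.

In place of Step 4, add $Y$ to the ruling and let it run the $p_1$-schedule. Mark as covered the nodes of $Y$ and all nodes that hear a node of $Y$. By Lemma IV.4(a), these include every node within $\lambda$ of $Y$, so the ruling stays $\lambda$-separated. The packing argument above shows that $O_\varepsilon(J^2)$ epochs suffice. ∎

## Appendix C: Appendix to Section VI

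### Proof of Lemma VI.2

Consider the test that $l$ passed, and let $E=(S\cup B)\setminus\{l\}$ at that time. It suffices to bound $A(X(E),l)$.

Each $l'\in E$ has $d(l')\le2d(l)$. Since $l$ passed, $A(x(l'),l)\le1$, and so $d(x(l'),r(l))\ge d(l)$. It follows that $d(r(l'),r(l))\le3d(x(l'),r(l))$, and hence $A(r(l'),l)\ge3^{-\alpha}A(x(l'),l)$.

The node $r(l')$ transmits in at least half of the slots in which $r(l)$ listens. Averaging the success condition over those slots gives
$$\big(1+\tfrac12\,3^{-\alpha}\big)A(X(E),l)\le1,$$
which implies $A(X(E),l)\le1-\psi$. ∎

### Proof of Lemma VI.3

We first show that $\Lambda(V(S),r(l),d(l))\ge\eta/2$ for every $l\in D_i$. This is immediate if $l\in S$, so assume $l\notin S$.

The set $V(D_i)$ is sparse at scale $\lambda_i$. Apply Lemma IV.3(a) with link weights as in the proof of Lemma V.3. For small $p$, some batch $B$ containing $l$ has $\Lambda(V(B\setminus\{l\}),r(l),d(l))\le\eta/2$. The endpoints of the other links of this batch thus have affectance at most $1/2$ on $l$. Since $l$ failed, $A(V(S),l)\ge1/2$. This gives the stated load, because $c_l\le1/\eta$.

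Each $l'\in L_i$ has its sender within $(\gamma_2+2)\lambda_i$ of $r(l)$ for some $l\in D_i$. Lemma IV.1 gives $\Lambda(V(S),x(l'),d(l'))=\Omega(1)$. Now apply Lemma IV.2 to $OPT(L)$ with $W=V(S)$. ∎

### Proof of Lemma VI.4

When $l$ joins $S^*$, it succeeds against a set of senders that contains the final $X(S^*)$. So $S^*$ is independent.

Write $f(l',l)=\Lambda(\{x(l')\},r(l),d(l))$. Suppose that $l\in S_t$ does not join $S^*$. By Lemma VI.2, the links of $S^*$ in later groups have affectance more than $\psi$ on $l$. Their values $f(l',l)$ therefore sum to at least $\eta\psi$.

Conversely, fix $l'\in S^*$, and let $E$ be the union of the groups before that of $l'$. Every link of $E$ has length at most $2d(l')$. Using Lemma IV.1,
$$\sum_{l\in E}f(l',l)\le\Lambda\big(\{r(l):l\in E\},x(l'),2d(l')\big)\le2^\alpha4^\alpha\Lambda\big(X(E),r(l'),d(l')\big)\le8^\alpha.$$
The middle step halves the scale and changes each distance by at most $3d(l')$. The last step uses Lemma VI.2 for $l'$.

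Double counting gives $\eta\psi\,|S\setminus S^*|\le8^\alpha|S^*|$. ∎

### Proof of Theorem VI.5

**The instances.** Put
$$k=\lfloor2C\rfloor+1,\qquad f=\big(\beta(k+\tfrac12)\big)^{1/\alpha},\qquad\xi=c/k,\qquad K=f/\xi,$$
where $c>0$ is a small constant. Link $l_i$ has identifier $i$ and length $K^i\ell$, for a small $\ell>0$. Its endpoints lie at fixed positions on the circle of radius $\rho_i$ around the origin. The link is either *near*, with $\rho_i=d(l_i)$, or *far*, with $\rho_i=f\,d(l_i)$.

The family consists of all choices of exactly $k$ far links. The nodes have the same initial knowledge in all these instances, and $m\le g(L)=O(m\log k)$.

For $j<i$ we have $\rho_j\le\xi^{i-j}\rho_i$. So the distance between a node of $l_j$ and a node of $l_i$ lies in $[(1-\xi)\rho_i,(1+\xi)\rho_i]$. Choose $c$ so small that
$$\Big(\frac{1+\xi}{1-\xi}\Big)^\alpha<\beta,\qquad\frac{k}{(1-\xi)^{\alpha}}\le k+\frac14,\qquad\frac{k+1}{(1+\xi)^{\alpha}}>k+\frac12.\tag{2}$$

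For small enough $c$ and $\ell$, all lengths are at most $\hat d$, and a geometric series gives the following property.

(∗) At a node of $l_i$, for every $t\ge i$, the noise plus the power of all nodes of the links $l_j$ with $j>t$ is at most $(2\rho_t)^{-\alpha}/\beta$. This is less than $\rho_t^{-\alpha}/4$.

**The outcome of a slot.** Let $v$ be a listening node of $l_i$. In the full-duplex case its own signal is ignored. Let $a$ be the number of transmitting nodes in $l_1,\dots,l_{i-1}$. The following cases come from (2) and (∗).

Suppose first that the partner of $v$ is silent.

- If $a\ge2$, then $v$ decodes nothing, because the two strongest signals differ by a factor less than $\beta$.
- If $a=1$, then $v$ decodes that transmitter.
- If $a=0$, consider the first later link that contains a transmitter. If exactly one of its nodes transmits, then $v$ decodes that node. If both transmit, or there is no such link, then $v$ decodes nothing.

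Suppose next that the partner of $v$ transmits.

- If $a=0$, then $v$ decodes its partner.
- If $a\ge1$ and $l_i$ is near, then $v$ decodes nothing. Again the two strongest signals differ by a factor less than $\beta$.
- If $1\le a\le k$ and $l_i$ is far, then interference plus noise is at most $(k+\frac12)\rho_i^{-\alpha}=d(l_i)^{-\alpha}/\beta$. So $v$ decodes its partner.
- If $a>k$ and $l_i$ is far, then the interference exceeds $d(l_i)^{-\alpha}/\beta$. The earlier transmitters also jam one another, so $v$ decodes nothing.

The far links therefore form an independent set, and $|OPT(L)|\ge k$. Moreover, the type of $l_i$ matters only when $l_i$ contains a transmitter and $1\le a\le k$. All receptions in a slot are thus determined by the set of transmitters and the types of the first $k+1$ links that contain a transmitter. We say that the slot *probes* these links.

**Counting probes.** Choose the far links uniformly at random, and fix the random bits of the algorithm. Regard the transmission of the output set as slot $T+1$. The execution can be simulated by adaptively probing at most $(k+1)(T+1)$ links. In the last slot, every successful link other than the shortest output link is far and probed.

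Suppose that $T+1<m/(24C^2)$. Since $2k(k+1)\le24C^2$, there are at most $m/(2k)$ probes. Given the earlier answers, each newly probed link is far with probability at most $k/(m/2)$. The expected number of far links probed is therefore at most 1.

The expected value of the output is then at most $2<k/C$. Averaging over the random bits shows that the algorithm misses its guarantee on some instance of the family. ∎

## Appendix D: Appendix to Section VII

### Proof of Lemma VII.2

Suppose that two links both remain after the first bit at which their labels differ. At that bit the link $l$ with the larger label listened while the other transmitted. So they are more than $\theta^{-1/\alpha}\lambda_l$ apart. This proves (a) and (b).

If $l$ withdraws, then some link $w$ transmitting in that slot is within $(n/\theta)^{1/\alpha}\lambda_l\le Q^{1/2}\theta^{-1/\alpha}\lambda_l$ of it.

In the first knockout this distance is at most $Q^{-5/2}\lambda_l$, and $w$ is in another window. If that window were later, the two labels would first differ at an earlier bit. This would give $d(w,l)>Q^{-3}\lambda_w\ge Q^2\lambda_l$, a contradiction. So $w$ is in an earlier window.

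In the second knockout the distance is at most $Q^{-7/2}\lambda_l$. By (a), $w$ is in the same window as $l$, and hence in the same class.

Following these replacements from $l$ reaches a survivor in at most $2b$ steps, and the class never increases. The total distance is at most $2bQ^{-5/2}\lambda_l\le\lambda_l$. ∎

### Proof of Lemma VII.3

A decoded signal carries at least half of the total received power. So a counted message in stage $\rho$ travels at most $2^{1/\alpha}\cdot2\rho\lambda_l\le4\rho\lambda_l$. Each link removed from $Y$ has a neighbor of its own class in the MIS. The values of $\rho$ sum to at most $1/4$, which proves the first claim.

Let $l'$ be such a representative for $l$, and suppose it does not become pending. Then $l'\in S$ or $I(S,l')\ge\tau/2$. In both cases $\Lambda(S,l',\lambda_l)\ge\tau/2$. By Lemma IV.1(b), $\Lambda(S,l,\lambda_l)\ge\tau'$. So $l$ is accepted or has $I(S,l)\ge\tau'$. ∎

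### Proof of Lemma VII.4

Take two accepted links of class $i$. One of them sensed $I<\tau$ while the other transmitted, either as a member of $S$ or as a member of the same batch. So they are more than $\tau^{-1/\alpha}\lambda_i\ge2\lambda_i$ apart.

Fix $l\in S$ of class $i$. We first bound the contribution of lower classes to $I(S,l)$. The links accepted before the batch of $l$ contribute less than $\tau$.

Every other accepted link $w$ of a lower class was undecided at the start of the iteration that accepted $l$. Let $w'$ be its representative in that iteration, as given by Lemma VII.3. By the separation just shown, the map $w\mapsto w'$ is injective. There are two cases.

- The link $w$ is in an earlier window. The second safety test shows that all representatives of other windows together contribute less than $\tau$ to $l$.
- The link $w$ is in the window of $l$. Its position has already been processed, so it is accepted in a later iteration. By Lemma VII.3, $w'\in Z$ when $l$ is tested, and $Z$ contributes less than $\tau$.

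In both cases $d(w',l)\ge\tau^{-1/\alpha}\lambda_l\ge2\lambda_l$, so $d(w,l)\ge d(w',l)/2$. The lower classes therefore contribute at most $\tau_1:=(1+2^{\alpha+1})\tau$ in total. This bound holds for every accepted link.

Now let $j\ge i$, and put $\rho=\tau_1^{-1/\alpha}\lambda_j$. The accepted links of class $j$ are $\rho$-separated. Those other than $l$ are at distance at least $\rho$ from $l$. For $j>i$, this follows by applying the bound $\tau_1$ to them. By Lemma IV.1(c), they contribute at most $C_0(\lambda_i/\rho)^\alpha=C_0\tau_12^{-\alpha(j-i)}$.

Summing over $j$ gives $I(S,l)\le(1+2C_0)\tau_1=\tau_0/2$. ∎

### Proof of Lemma VII.5

**Clusters.** The following structure is used only in the analysis. For a window $z$ of the current parity, let $\mu_z$ be its largest class scale. Among the survivors in windows up to $z$, join two if they are within $Q\mu_z$ of each other. The connected components are the *clusters of window $z$*.

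Each such cluster has diameter at most $Q^2\mu_z$, and it lies inside one cluster of every later window. For a cluster $\nu$ of window $z$, let $\mathrm{own}(\nu)$ be its links that belong to window $z$. For $l\in\mathrm{own}(\nu)$, Lemma VII.2(a) gives two facts.

- **(G1)** Every survivor outside $\nu$ is at least $Q\lambda_l$ from $l$. These survivors therefore contribute at most $1/Q$ in total to $I(\cdot,l)$.
- **(G2)** Let $\nu'$ be a cluster of an earlier window $z'$. Each of its links is at least $Q^{-3}\lambda_l\ge Q^2\mu_{z'}$ from $l$. So the distances from $l$ to any two links of $\nu'$ differ by a factor of at most 2.

A cluster is *finished* if it contains no undecided link. We define the *width* $w(\nu)$ at the start of an iteration. For each class $i$, take the largest size of a $\lambda_i$-separated subset of $U\cap\mathrm{own}(\nu)\cap L_i$. The width is the sum of these sizes.

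**Lemma D.1 (One Iteration).** *There are constants $c_1,c_2\in(0,1)$ such that the following holds with $\varepsilon=c_1/b$. Let $\nu_1\subseteq\dots\subseteq\nu_j$ be clusters of increasing windows. Suppose that, at the start of an iteration, every undecided link of $\nu_j$ belongs to some $\mathrm{own}(\nu_t)$. Suppose also that, for every $t\le j$ and every undecided $l\in\mathrm{own}(\nu_t)$,*
$$\sum_{t'<t}w(\nu_{t'})\max_{u\in\nu_{t'}}\Big(\frac{\lambda_l}{d(u,l)}\Big)^\alpha\le\varepsilon.\tag{3}$$
*Then the iteration finishes $\nu_j$, and it accepts at least $c_2w(\nu_t)/s$ links of each $\mathrm{own}(\nu_t)$.*

*Proof.* We follow the steps of the iteration.

*The representatives are separated.* Fix a position, and let $\lambda^{(t)}$ be its scale in the window of $\nu_t$. We show by induction over the stages that, at the start of stage $\rho$, every set $Y\cap\mathrm{own}(\nu_t)$ is $\rho\lambda^{(t)}$-separated. Lemma VII.2(b) gives the first stage.

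Assume the statement at stage $\rho$. The set $Y\cap\mathrm{own}(\nu_t)$ is covered by at most $w(\nu_t)$ disks of radius $\lambda^{(t)}$, so it has $O(\rho^{-2}w(\nu_t))$ links. Let $l$ be one of them. We bound the load from $\mathrm{own}(\nu_t)$ by Lemma IV.1, the load from the rest of $\nu_t$ by (3), and the remaining load by (G1):
$$\Lambda(Y,l,2\rho\lambda_l)\le2^\alpha C_0+(2\rho)^\alpha\big(O(\rho^{-2}\varepsilon)+1/Q\big)\le\kappa.$$
The last inequality holds because $\alpha>2$ and $c_1$ is small.

By Lemma IV.4(a), two links of this set at distance less than $2\rho\lambda^{(t)}$ hear each other. Their messages are strong enough to be counted. They cannot both remain in the MIS, which completes the induction.

Write $R_t=R\cap\mathrm{own}(\nu_t)$. Its links of class $i$ are $\lambda_i/4$-separated, so $|R_t|=O(w(\nu_t))$. By Lemma VII.3, each undecided $l\in\mathrm{own}(\nu_t)$ is within $\lambda_l$ of a representative of its class, and that representative lies in the same cluster. So $|R_t|=\Omega(w(\nu_t))$ as well.

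By (3) and (G1), for small $c_1$ and large $Q$,
$$I(R\setminus R_t,l)\le O(\varepsilon)+1/Q\le\frac{\tau}{8b}\qquad\text{for all }l\in R_t.\tag{4}$$

*No link of $R_t$ becomes pending.* Use induction on the position. If $Z\cap R_t=\emptyset$ so far, then (4) shows that each $l\in R_t$ at the current position is safe.

Apply Lemma IV.3(a) with small $p$. There is an index of $h$ that selects $l$ and for which the other selected links of its class in $R_t$ contribute at most $\tau/4$. By (4), the rest of that batch contributes at most $\tau/8$. If $l$ is still unaccepted after this batch, then $I(S,l)\ge\tau/2$. So $l$ does not become pending. By Lemma VII.3, the iteration finishes $\nu_j$.

*Many links are accepted.* Let $S'$ be the accepted links of $R_t$. Each $l\in R_t\setminus S'$ has $I(S,l)\ge\tau/2$ at the end of Step 2. Links accepted in earlier iterations contribute less than $\tau'\le\tau/8$, because $l$ was undecided. Newly accepted links outside $R_t$ contribute at most $\tau/8$, by (4).

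Hence $\Lambda(S',l,\lambda_l)\ge\tau/4$. This also holds trivially for $l\in S'$. Summing over $l\in R_t$ gives
$$\frac\tau4|R_t|\le\sum_{u\in S'}\sum_i\Lambda(R_t\cap L_i,u,\lambda_i)\le|S'|\,s\,4^\alpha C_0.$$
Together with $|R_t|=\Omega(w(\nu_t))$, this proves the lemma. ∎

**Geometric growth.** Let $a(\nu)$ be the number of links of $\nu$ that are accepted by the end of Algorithm 3. Put $\zeta=c_2\varepsilon/s=\Theta(b^{-2})$. We prove the following claim by induction on $t$.

> After $2t$ iterations, every cluster with $a(\nu)<(1+\zeta)^t$ is finished.

For $t=0$, it suffices to show that every cluster has $a(\nu)\ge1$. Take a link of $\nu$ from the earliest window present in $\nu$, and let $\nu_1\subseteq\nu$ be its cluster in that window. Then $\nu_1=\mathrm{own}(\nu_1)$. Lemma D.1 with $j=1$ shows that the first iteration accepts a link of $\nu_1$.

Assume the claim for $t$, and put $k=(1+\zeta)^t$. Let $\nu$ be unfinished after $2t$ iterations, with $a(\nu)<(1+\zeta)k\le2k$.

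For each undecided link of $\nu$, consider the cluster that contains it in its own window. Each of these clusters is unfinished, so it has $a(\cdot)\ge k$. Since they all lie in $\nu$, no two of them are disjoint. They therefore form a chain $\nu_0\subseteq\nu_1\subseteq\dots\subseteq\nu_q$ of increasing windows.

All undecided links of $\nu_0$ are in $\mathrm{own}(\nu_0)$. By Lemma D.1 for a single cluster, the next iteration finishes $\nu_0$. At that point $\nu_0$ already contains $a(\nu_0)\ge k$ accepted links. If $q=0$, then $\nu$ is finished.

Otherwise consider the following iteration. Let $l\in\mathrm{own}(\nu_i)$ be undecided, where $i\ge1$. It has $I(S,l)<\tau'$, and $\nu_{i-1}$ contains at least $k$ accepted links. By (G2), every $u\in\nu_{i-1}$ satisfies
$$\big(\lambda_l/d(u,l)\big)^\alpha\le2^\alpha\tau'/k\le1/k.$$
Let $j\le q$ be the largest index with $w(\nu_1)+\dots+w(\nu_{j-1})\le\varepsilon k$. Then (3) holds, and Lemma D.1 applies to $\nu_1,\dots,\nu_j$.

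Suppose that $j<q$. Then $w(\nu_1)+\dots+w(\nu_j)>\varepsilon k$. The iteration accepts more than $c_2\varepsilon k/s=\zeta k$ links of $\nu$ outside $\nu_0$, contradicting $a(\nu)<(1+\zeta)k$. Hence $j=q$, and the iteration finishes $\nu$. This proves the claim.

Every survivor lies in a cluster, and every cluster has $a(\nu)\le n$. Since $(1+\zeta)^t>n$ for some $t=O(\zeta^{-1}\log n)=O(b^3)$, no link is undecided after $Cb^3$ iterations. ∎
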